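\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\OPT{\mathrm{OPT}}
\def\ALG{\mathrm{ALG}}
\def\one{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Opportunistic Duty Cycling with a Lossy Battery:\\ A Tight $9/4$ Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sunny slot, a solar sensor node can either process data with the energy it harvests or store a fraction $\lambda$ of that energy. In a dark slot, processing takes one whole unit from the battery. The Values of Information (VoI) of the slots are independent, have known distributions, and are revealed one at a time. This paper asks how the charge efficiency $\lambda$ affects the worst-case ratio between the expected VoI of a clairvoyant node and that of the best online node. With a perfect battery and known weather, the ratio is the classical prophet constant $2$. We prove that it is exactly $9/4$ for every $\lambda\in[1/2,1)$. Thus an arbitrarily small charging loss is as harmful in the worst case as the loss of half the energy. The ratio is attained by a deterministic threshold scheme, Two-counter Duty Cycling (TDC). For $\lambda<1/3$ the ratio is strictly larger than $9/4$, and as $\lambda\to0$ it is asymptotically at least $2+e^{-\gamma}/2$, where $\gamma$ is Euler's constant. If the weather is also revealed online, the ratio is exactly $3$ for every $\lambda\in(0,1)$.
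\end{abstract}

\section{Introduction}\label{sec:intro}
A solar sensor node rarely has enough energy to stay awake all the time, so it must choose which data to process. Zhang~\cite{zhang} observed that this choice should depend on the sun as well as on the Value of Information (VoI). Energy used as it arrives suffers no loss, while energy passed through the battery is multiplied by the charge efficiency $\lambda$. The resulting approach is called opportunistic duty cycling.

The natural benchmark is a clairvoyant node, which knows all VoI in advance. An off-line baseline appears in the simulations of~\cite{zhang}, but the regret analysis there replaces the optimum by the best single action. We ask: \emph{how large is the advantage of clairvoyance, as a function of the charge efficiency?} A bound on this advantage is called a prophet inequality. Three features put the question outside the standard theory.

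1) Two prices for one action. Processing in a sunny slot gives up $\lambda$ units of stored energy, and processing in a dark slot takes one. For $\lambda=1$ the feasible schedules form a matroid, so the ratio is $2$~\cite{kw}. For $\lambda<1$ they need not form a matroid.

2) A growing budget. There is a knapsack constraint for every prefix of the period, whereas the knapsack prophet inequalities of~\cite{dfkl,jmz} concern one fixed budget.

3) Indivisible actions. One stored slot may be useless until a second one is stored. The value of stored energy is therefore not concave.

Known results give the ratio $3$ when the weather is known: with probability $1/3$ process all sunny slots, and otherwise store all of them and apply~\cite{kw} to the dark slots. We know of no better earlier bound. The classical lower bound is $2$~\cite{ks}.

\textbf{Contributions.} Let $\rho(\lambda)$ be the worst-case ratio when the weather is known in advance, and let $\rho^u(\lambda)$ be the ratio when it is not.

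1) We prove that $\rho(\lambda)=9/4$ for all $1/2\le\lambda<1$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is the main result, and its range includes the efficiencies $0.75$ and $0.8$ used in~\cite{zhang}. The upper bound holds for every period length, weather pattern and initial energy, with no additive term.

2) We show that the plateau does not extend to all efficiencies. We have $\rho(\lambda)>9/4$ for $\lambda<1/3$, and $\liminf_{\lambda\to0}\rho(\lambda)\ge2+e^{-\gamma}/2\approx2.2807$. For all $\lambda$ we have $\rho(\lambda)\le3-\lambda/2$. The exact value for $\lambda<1/2$ remains open.

3) We prove that $\rho^u(\lambda)=3$ for all $0<\lambda<1$ (Theorem~\ref{thm:unknown}). For $1/2\le\lambda<1$, a perfect weather forecast therefore improves the best possible guarantee from exactly $1/3$ to exactly $4/9$ of the clairvoyant VoI.

\textbf{Road map.} Section~\ref{sec:motivation} gives motivating examples and Section~\ref{sec:model} states the model. Section~\ref{sec:scheme} reduces the problem to the sunny slots and presents the scheme, which Section~\ref{sec:analysis} analyzes. Section~\ref{sec:worst} gives the lower bounds and treats unknown weather. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

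\section{Preliminary Examples and Motivation}\label{sec:motivation}
\subsection{Spending One Unit}
Fix a small $\varepsilon>0$ and consider two dark slots. The first has VoI $1$. The second has VoI $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. We call these slots the \emph{classical pair}. With one unit in the battery, an online node obtains expected VoI $1$ whether or not it waits. A clairvoyant node obtains $2-\varepsilon$.

\subsection{Charging One Unit}
Now let $\lambda=0.75$, start with an empty battery, and put two sunny slots before the classical pair. Both must be stored to obtain a unit. The first has VoI $1/2$, and the second has VoI $0$ or $1$ with equal probability. The online node still obtains only $1$: if it processes the first slot, it expects $1/2+1/2$ in total, and if it stores that slot, it expects $1$.

The clairvoyant node processes both sunny slots when they are worth $3/2$ and the rare value is absent. Otherwise it stores both. Its expected VoI tends to
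\[
1+\tfrac12\cdot\tfrac32+\tfrac12\cdot1=\tfrac94
\]
as $\varepsilon\to0$. The same example works for $\lambda=0.999$.

\subsection{Call for an Amortized Analysis}
The extra $1/4$ arises because the online node must commit to charging before it knows what completing the charge will cost. In a long period this situation recurs, with many units being charged and spent in turn. We will show that these repetitions never produce a worse ratio than the four slots above.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Node and Energy Model}
We use the single-node energy model of the motivating example in~\cite[Section II-C]{zhang}. A period has slots $\tau=1,\dots,T$, each sunny or dark. The battery starts with energy $e_0\ge0$ and has no capacity limit. The charge efficiency is $\lambda\in(0,1]$.

In a sunny slot the node either processes the data, which leaves the battery unchanged, or stores energy, which adds $\lambda$. In a dark slot it either sleeps or processes the data. The latter requires and removes one unit. Processing slot $\tau$ earns its VoI $I_\tau$. We assume that the $I_\tau$ are independent and nonnegative, with finite means and known distributions that may differ between slots. An online scheme sees $I_\tau$ just before it acts in slot $\tau$, and may randomize.

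Among the slots $1,\dots,\tau$, let $n(\tau)$ count the sunny slots, $r(\tau)$ the stored slots, and $j(\tau)$ the processed dark slots. Put
\[
J(r)=\lfloor e_0+\lambda r\rfloor .
\]
A schedule is feasible if and only if
\begin{equation}\label{eq:feasible}
j(\tau)\le J(r(\tau))\quad\text{for all }\tau .
\end{equation}
Let $N=n(T)$, and let $X_n$ be the VoI of the $n$-th sunny slot. Let $\D$ be the set of dark slots with $J(n(\tau))\ge1$. No schedule can process any other dark slot. We write $z^+=\max\{z,0\}$. Table~\ref{tab:symbols} lists the main symbols.

\subsection{Prophet Ratio}
Let $\OPT$ be the expectation of the largest total VoI of a feasible schedule, and let $\ALG$ be the expected VoI of an online scheme. Both use the same lossy battery. (Against a lossless benchmark no finite ratio is possible: take $e_0=0$ and one worthless sunny slot followed by a valuable dark slot.)

We define $\rho(\lambda)$ as the infimum of the constants $\rho$ such that every instance has an online scheme with $\OPT\le\rho\,\ALG$. Here the scheme knows which slots are sunny. The ratio $\rho^u(\lambda)$ is defined in the same way, except that the scheme learns the weather of a slot only when the slot begins, and must meet the bound for every fixed weather pattern. The weather is known everywhere below except in Section~\ref{sec:unknown}.

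\begin{table}[t]
\caption{Main symbols}\label{tab:symbols}
\centering
\begin{tabular}{c|l}\hline
Symbol & Description\\\hline
$J(r)$ & Whole units supplied after $r$ stored slots\\
$\pi_\tau$ & Threshold in dark slot $\tau$\\
$s_n(r)$ & Threshold in the $n$-th sunny slot, after $r-1$ stored\\
$d_n,\ P_n$ & Payment per unit after sunny slot $n$, and its tail sum\\
$V$ & Optimal online value of the storing problem\\
$W$ & Payoff of always storing\\
$x_n,\alpha_n,m_n$ & $s_n(n)$, $s_n(1)$ and $\min_r s_n(r)$\\
$g_n$ & Bound on the extra clairvoyant gain in sunny slot $n$\\\hline
\end{tabular}
\end{table}

\section{Two-Counter Duty Cycling}\label{sec:scheme}
This section replaces the dark slots by deterministic payments and then presents TDC.

\subsection{The Storing Problem}
Going backward through $\D$, define
\begin{equation}\label{eq:prices}
\pi_\tau=\sum_{t\in\D,\,t>\tau}\delta_t,\qquad
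\delta_\tau=\frac{\E(I_\tau-\pi_\tau)^+}{J(n(\tau))}.
\end{equation}
With a constant denominator, this is the linear value function recursion of~\cite{rst}. The \emph{dark rule} processes $\tau\in\D$ exactly when $j(\tau-1)<J(r(\tau))$ and $I_\tau\ge\pi_\tau$.

For $0\le n\le N$, let $d_n$ be the sum of $\delta_\tau$ over the slots $\tau\in\D$ with $n(\tau)=n$. The \emph{storing problem} involves only the sunny slots. Let $\chi_n=1$ if the $n$-th one is processed and $\chi_n=0$ if it is stored, and put $r_n=\sum_{i\le n}(1-\chi_i)$. Every $\chi\in\{0,1\}^N$ is allowed, and its payoff is
\begin{equation}\label{eq:payoff}
\Pi(\chi)=\sum_{n=1}^N\chi_nX_n+\sum_{n=0}^Nd_nJ(r_n).
\end{equation}
Always storing has the payoff
\[
W=\sum_{n=0}^Nd_nJ(n)=\sum_{\tau\in\D}\E(I_\tau-\pi_\tau)^+ .
\]

\begin{theorem}\label{thm:reduction}
Any online rule $\chi$ for the storing problem, combined with the dark rule, is feasible and has $\ALG\ge\E\,\Pi(\chi)$. Moreover,
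\[
\OPT\le W+\E\max_\chi\Pi(\chi).
\]
\end{theorem}
\begin{IEEEproof}
The dark rule preserves~(\ref{eq:feasible}). If a schedule processes the set $F\subseteq\D$ of dark slots, exchanging the order of summation gives
\begin{equation}\label{eq:exchange}
\sum_{\tau\in F}I_\tau=\sum_{\tau\in F}(I_\tau-\pi_\tau)+\sum_{\tau\in\D}\delta_\tau\,j(\tau-1).
\end{equation}
For the online scheme, let $A_\tau$ be the indicator of $j(\tau-1)<J(r(\tau))$. Since $\tau$ is dark, $A_\tau$ is determined before slot $\tau$ and is independent of $I_\tau$. By~(\ref{eq:prices}) and~(\ref{eq:exchange}), the expected VoI of the processed dark slots is
\[
\sum_{\tau\in\D}\delta_\tau\,\E\big[A_\tau J(n(\tau))+j(\tau-1)\big].
\]
The bracket is at least $J(r(\tau))$. If $A_\tau=1$ this follows from $n(\tau)\ge r(\tau)$, and if $A_\tau=0$ it follows from the definition of $A_\tau$. Since $\sum_{\tau\in\D}\delta_\tau J(r(\tau))=\sum_nd_nJ(r_n)$, the first claim follows.

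Every feasible schedule has $j(\tau-1)\le J(r(\tau))$. By~(\ref{eq:exchange}), its total VoI is at most $\sum_{\tau\in\D}(I_\tau-\pi_\tau)^++\Pi(\chi)$, where $\chi$ records its sunny actions. Maximizing and taking expectations proves the second claim.
\end{IEEEproof}

\subsection{TDC}
TDC solves the storing problem by dynamic programming. Put $\varphi_n(y)=\E(X_n-y)^+$ and $U_N(r)=d_NJ(r)$ for $0\le r\le N$. For $n=N,\dots,1$, define
\begin{align}
s_n(r)&=U_n(r)-U_n(r-1),\label{eq:s}\\
U_{n-1}(r)&=d_{n-1}J(r)+\E\max\{U_n(r+1),X_n+U_n(r)\}\nonumber\\
&=d_{n-1}J(r)+U_n(r+1)+\varphi_n(s_n(r+1)),\label{eq:U}
\end{align}
where $1\le r\le n$ in~(\ref{eq:s}) and $0\le r\le n-1$ in~(\ref{eq:U}). The optimal online value is $V=U_0(0)$. It is attained by processing the $n$-th sunny slot when $X_n\ge s_n(r_{n-1}+1)$. By Theorem~\ref{thm:reduction}, Algorithm~\ref{alg:tdc} therefore satisfies
\begin{equation}\label{eq:algV}
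\ALG\ge V .
\end{equation}
Computing its thresholds takes $O(T+N^2)$ arithmetic operations and evaluations of expected excesses. Afterwards it needs constant time per slot.

\begin{algorithm}[t]
\caption{The TDC Algorithm}\label{alg:tdc}
\textbf{Input:} $\lambda$, $e_0$, the weather and the VoI distributions.\\
\textbf{Output:} One action per slot.
\begin{algorithmic}[1]
\STATE Compute the thresholds by (\ref{eq:prices}), (\ref{eq:s}) and (\ref{eq:U}); set $r=j=0$;
\FOR{$\tau=1,\dots,T$}
\IF{$\tau$ is sunny}
\STATE Process if $I_\tau\ge s_{n(\tau)}(r+1)$; otherwise store and increase $r$ by one;
\ELSIF{$j<J(r)$ and $I_\tau\ge\pi_\tau$}
\STATE Process and increase $j$ by one;
\ELSE
\STATE Sleep;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
We first bound $\OPT$ by $2V$ plus one fluctuation term per sunny slot. We then show that a large fluctuation raises the smallest threshold of the preceding sunny slot. A potential function turns this into the bound $V/4$ on the sum of the terms.

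We use one elementary inequality. Let $Z\in[0,\ell]$ have mean $z$, where $\ell>0$. Convexity gives $(Z-z)^+\le Z(\ell-z)/\ell$, so
\begin{equation}\label{eq:quarter}
\E(Z-z)^+\le z-z^2/\ell\le\ell/4 .
\end{equation}
The bound $\ell/4$ then holds for a variable confined to any interval of length $\ell\ge0$.

Let $c(r)=J(r)-J(r-1)\in\{0,1\}$ and $P_n=\sum_{i\ge n}d_i$. Define
\begin{align}
M_n(u,v)&=v+\varphi_n(v)-\varphi_n(u)\nonumber\\
&=\E\big[(v-X_n)^++\min\{X_n,u\}\big].\label{eq:M}
\end{align}
This function is nondecreasing in each argument and has $M_n(u,u)=u$, so it lies between $u$ and $v$. Taking differences in~(\ref{eq:U}) gives, for $1\le r\le n-1$,
\begin{equation}\label{eq:rec}
s_{n-1}(r)=d_{n-1}c(r)+M_n(s_n(r),s_n(r+1)).
\end{equation}
The thresholds need not be monotone in $r$. The next lemma is our substitute for concavity.

\begin{lemma}\label{lem:cover}
We have $0\le s_n(r)\le P_n$ for $1\le r\le n$, and $s_n(r)=P_n$ if $\lambda=1$. If $\lambda\ge1/2$, then
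\begin{equation}\label{eq:cover}
s_n(r)+s_n(r+1)\ge P_n\qquad(1\le r<n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use backward induction from $s_N(r)=d_Nc(r)$. The first two claims follow from~(\ref{eq:rec}), because $M_n$ lies between its arguments and $c\equiv1$ when $\lambda=1$.

If $\lambda\ge1/2$, then $c(r)+c(r+1)\ge1$, which gives~(\ref{eq:cover}) for $n=N$. Suppose that it holds for $n$, and let $u,v,w$ be three consecutive values of $s_n$. By~(\ref{eq:M}),
\begin{align*}
M_n(u,v)+M_n(v,w)&=v+M_n(u,w)\\
&\ge v+\min\{u,w\}\ge P_n .
\end{align*}
By~(\ref{eq:rec}), two consecutive values of $s_{n-1}$ thus sum to at least $d_{n-1}+P_n=P_{n-1}$.
\end{IEEEproof}

For $1\le n\le N$, put
\begin{gather*}
x_n=s_n(n),\qquad\alpha_n=s_n(1),\qquad m_n=\min_{1\le r\le n}s_n(r),\\
Y_n=\min\{\max\{X_n,m_n\},x_n\},\\
g_n=\E(Y_n-\E Y_n)^+,\qquad a_n=\alpha_n+\varphi_n(\alpha_n).
\end{gather*}
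Thus $x_n$ is the threshold of a node that has always stored, and $\alpha_n$ is that of a node that has never stored. Note that $y+\varphi_n(y)=\E\max\{X_n,y\}$ is convex and nondecreasing in $y$.

\begin{lemma}\label{lem:gain}
For every $\lambda\in(0,1]$, we have $W\le V$, $\sum_na_n\le V$, and
\[
\OPT\le2V+\sum_{n=1}^Ng_n .
\]
\end{lemma}
\begin{IEEEproof}
Fix any $\chi$ and put $y_n=s_n(r_{n-1}+1)$. Then $U_n(r_{n-1}+1)=U_n(r_n)+\chi_ny_n$. Summing~(\ref{eq:U}) along $r_0,\dots,r_N$ gives
\begin{equation}\label{eq:path}
V=\sum_{n=0}^Nd_nJ(r_n)+\sum_{n=1}^N\big[\chi_ny_n+\varphi_n(y_n)\big].
\end{equation}
The choice $\chi\equiv1$ shows that $V\ge\sum_na_n$. The choice $\chi\equiv0$ shows that
\begin{equation}\label{eq:top}
V=W+\sum_n\varphi_n(x_n)\ge W .
\end{equation}
By~(\ref{eq:payoff}) and~(\ref{eq:path}), every $\chi$ satisfies, in every realization,
\[
\Pi(\chi)-V\le\sum_n\big[(X_n-y_n)^+-\varphi_n(y_n)\big].
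\]
If $X_n\le y_n$, the $n$-th bracket is at most zero. Otherwise $X_n>y_n\ge m_n$, and the bracket equals
\begin{align*}
X_n-y_n-\varphi_n(y_n)&\le X_n-m_n-\varphi_n(m_n)\\
&\le(X_n-x_n)^++Y_n-\E Y_n .
\end{align*}
The last step uses $\max\{X_n,m_n\}=Y_n+(X_n-x_n)^+$. In both cases the bracket is at most $(X_n-x_n)^++(Y_n-\E Y_n)^+$, which does not depend on $\chi$. Hence~(\ref{eq:top}) gives
\[
\E\max_\chi\Pi(\chi)\le V+(V-W)+\sum_ng_n ,
\]
and Theorem~\ref{thm:reduction} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:smooth}
If $\lambda\ge1/2$ and $2\le n\le N$, then
\[
4g_n\le\E\max\{X_n,x_n/2\}+\tfrac32(m_{n-1}-m_n).
\]
\end{lemma}
\begin{IEEEproof}
We drop the index $n$ and write $m'=m_{n-1}$. By~(\ref{eq:rec}) we have $m'\ge m$, and by~(\ref{eq:quarter}),
\begin{equation}\label{eq:A}
g\le(x-m)/4 .
\end{equation}
If $m\ge x/2$, then $4g\le x/2$ and the lemma holds. Assume now that $m<x/2$. We prove two more bounds on $g$.

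First, write $Y=Y'+Y''$ with $Y'=\min\{Y,x/2\}$ and $Y''=(Y-x/2)^+$. Then $(Y-\E Y)^+\le(Y'-\E Y')^++Y''$. Since $Y'\in[m,x/2]$ and $Y''\le(X-x/2)^+$, we obtain
\begin{equation}\label{eq:B}
g\le(x/2-m)/4+\varphi(x/2).
\end{equation}

Second, we claim that
\begin{equation}\label{eq:C}
g\le m'-m+m/4 .
\end{equation}
By~(\ref{eq:rec}) and Lemma~\ref{lem:cover}, we have $m'\ge M(u,v)$ for some $u,v\ge m$ with $u+v\ge x$. Replacing $u$ and $v$ by their minima with $x$ preserves these properties, so we may assume $u,v\in[m,x]$. The integrand in~(\ref{eq:M}) is then constant for $X\le m$ and constant for $X\ge x$. Therefore
\begin{equation}\label{eq:two}
m'-m\ge\E(v-Y)^++\E\big[\min\{Y,u\}-m\big],
\end{equation}
and both terms on the right are nonnegative.

Let $\mu=\E Y$, $q=\Pr(Y>\mu)$ and $\xi=\mu-v$. The following inequalities hold pointwise:
\begin{align*}
(v-Y)^+&\ge(\mu-Y)^+-\xi^+\,\one[Y\le\mu],\\
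\min\{Y,u\}-m&\ge(Y-\mu)^+-(m-\xi)^+\,\one[Y>\mu].
\end{align*}
The first is immediate, as is the second when $Y\le\mu$. When $Y>\mu$, the second follows from $Y-m\ge Y-\mu$ and
\[
u-m\ge x-v-m\ge(Y-\mu)-(m-\xi).
\]
Since $\E(\mu-Y)^+=\E(Y-\mu)^+=g$, Equation~(\ref{eq:two}) yields
\[
m'-m\ge g-\min\{(1-q)\xi^+,\ q(m-\xi)^+\}.
\]
The minimum is zero unless $0<\xi<m$. In that case it is at most the average of its two entries with weights $q$ and $1-q$, which is $q(1-q)m\le m/4$. This proves~(\ref{eq:C}).

Adding (\ref{eq:A}), (\ref{eq:B}) and (\ref{eq:C}) with weights $\frac32$, $1$ and $\frac32$ gives
\[
4g\le x/2+\varphi(x/2)+\tfrac32(m'-m)-m/4 ,
\]
which implies the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:potential}
If $\lambda\ge1/2$, then $4\sum_ng_n\le\sum_na_n$.
\end{lemma}
\begin{IEEEproof}
Since $m_1=x_1$, we have $g_1=0$, so we may assume $N\ge2$. Let $H_n=\sum_{i\le n}(a_i-4g_i)$. We prove by induction that
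\begin{equation}\label{eq:H}
H_n\ge\tfrac12(\alpha_n+3m_n)\qquad(2\le n\le N),
\end{equation}
which gives $H_N\ge0$. For $n\ge2$, put $\beta_n=s_n(2)$ and $b_n=\beta_n+\varphi_n(\beta_n)$. Equation~(\ref{eq:rec}) with $r=1$ gives
\begin{equation}\label{eq:alpha}
\alpha_{n-1}\ge M_n(\alpha_n,\beta_n)=\alpha_n+b_n-a_n .
\end{equation}

For $n=2$ we have $x_2=\beta_2$, so $4g_2\le\beta_2-m_2$ by~(\ref{eq:quarter}). Using $a_1\ge\alpha_1$ and~(\ref{eq:alpha}),
\[
H_2\ge\alpha_2+b_2-\beta_2+m_2\ge\alpha_2+m_2 .
\]
This implies~(\ref{eq:H}) because $\alpha_2\ge m_2$.

For $n\ge3$, the induction hypothesis and~(\ref{eq:alpha}) give
\begin{align*}
H_n&\ge\tfrac12(\alpha_{n-1}+3m_{n-1})+a_n-4g_n\\
&\ge\tfrac12(\alpha_n+3m_n)\\
&\quad+\Big[\tfrac12(a_n+b_n)+\tfrac32(m_{n-1}-m_n)-4g_n\Big].
\end{align*}
Lemma~\ref{lem:cover} gives $\alpha_n+\beta_n\ge P_n\ge x_n$. Since $y\mapsto\E\max\{X_n,y\}$ is convex and nondecreasing,
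\[
\tfrac12(a_n+b_n)\ge\E\max\{X_n,x_n/2\}.
\]
The bracket is therefore nonnegative by Lemma~\ref{lem:smooth}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
On every instance, TDC satisfies
\[
\OPT\le\begin{cases}
2\,\ALG&\text{if }\lambda=1,\\
\frac94\,\ALG&\text{if }1/2\le\lambda<1,\\
(3-\lambda/2)\,\ALG&\text{if }0<\lambda<1/2.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
By~(\ref{eq:algV}) and Lemma~\ref{lem:gain}, it suffices to bound $\sum_ng_n$. If $\lambda=1$, Lemma~\ref{lem:cover} gives $m_n=x_n$, so every $g_n$ is zero. If $\lambda\ge1/2$, Lemmas~\ref{lem:gain} and~\ref{lem:potential} give $\sum_ng_n\le V/4$.

For general $\lambda$, put $z_n=\E Y_n-m_n$, so that $z_n\le\E X_n\le a_n$. Since $Y_n-m_n\in[0,P_n]$, Equation~(\ref{eq:quarter}) gives
\[
g_n\le z_n-z_n^2/P_n\le(1-\lambda)z_n+\lambda^2P_n/4 .
\]
The final bound also holds if $P_n=0$. Whenever $d_n>0$ we have $J(n)\ge1$, and so $\lambda n<J(n)+1\le2J(n)$. Hence
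\[
\sum_{n=1}^NP_n=\sum_{n=1}^Nnd_n\le2W/\lambda\le2V/\lambda .
\]
It follows that $\sum_ng_n\le(1-\lambda)V+\lambda V/2=(1-\lambda/2)V$.
\end{IEEEproof}

\section{Worst-Case Results}\label{sec:worst}
In this section $0<\lambda<1$ and $k=\lceil1/\lambda\rceil$. Thus $k\ge2$ and $(k-1)\lambda<1\le k\lambda<2$. The lower bounds use $e_0=0$ and apply to randomized schemes.

\subsection{Known Weather Scenario}
We need the following limit theorem~\cite{ht}. If the $B_i$ are independent Bernoulli variables with means $1/i$, then $k^{-1}\sum_{i\le k}iB_i$ converges in distribution to the Dickman law as $k\to\infty$. The density of this law equals $e^{-\gamma}$ on $[0,1]$.

\begin{theorem}\label{thm:lower}
We have $\rho(\lambda)\ge9/4$ for all $\lambda<1$, and therefore
\[
\rho(\lambda)=9/4\qquad(1/2\le\lambda<1).
\]
Moreover, $\rho(\lambda)\ge9/4+9/1600$ for $\lambda<1/3$, and $\liminf_{\lambda\to0}\rho(\lambda)\ge2+e^{-\gamma}/2$.
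\end{theorem}
\begin{IEEEproof}
Choose $0=h_0<h_1\le\dots\le h_k=1$. Take $k$ sunny slots followed by the classical pair. Let $X_i=h_i$ with probability $1-h_{i-1}/h_i$, and $X_i=0$ otherwise. Then $\E X_i=h_i-h_{i-1}$, so $S=\sum_iX_i$ has mean $1$.

Suppose that the first sunny slot processed by an online scheme is slot $i$. The scheme can then process no dark slot, so its conditional expected VoI is at most $h_i+\sum_{l>i}\E X_l=1$. If it stores every sunny slot, it expects at most $1$ from the classical pair. Hence $\ALG\le1$.

The clairvoyant node takes the value $1/\varepsilon$ when it occurs, and takes $\max\{S,1\}=S+(1-S)^+$ otherwise. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:lower}
\rho(\lambda)\ge2+\E(1-S)^+ .
\end{equation}
With $h_1=1/2$ and $h_2=\dots=h_k=1$, the last term is $1/4$. Theorem~\ref{thm:upper} gives the matching upper bound for $\lambda\ge1/2$.

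If $\lambda<1/3$, then $k\ge4$. Take $(h_1,h_2,h_3)=(\frac14,\frac25,\frac12)$ and $h_i=1$ for $i\ge4$. The sum $X_1+X_2+X_3$ has mean $1/2$. It exceeds $1$ only when it equals $23/20$, which has probability $\frac38\cdot\frac15$. Since $X_4$ is $0$ or $1$ with equal probability,
\[
\E(1-S)^+=\tfrac12\Big(\tfrac12+\tfrac3{40}\cdot\tfrac3{20}\Big)=\tfrac14+\tfrac9{1600}.
\]

Finally, take $h_i=i/k$. Then $S$ has the law of $k^{-1}\sum_{i\le k}iB_i$. As $(1-s)^+$ is bounded and continuous for $s\ge0$, the last term of~(\ref{eq:lower}) tends to $\int_0^1(1-s)e^{-\gamma}ds=e^{-\gamma}/2$.
\end{IEEEproof}

\subsection{Unknown Weather Scenario}\label{sec:unknown}
Without a forecast, randomizing between direct use and saving turns out to be optimal. The upper bound below uses the balanced price argument of~\cite{kw,fgl}, with prices that can be computed as the energy arrives.

\begin{theorem}\label{thm:unknown}
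For every $0<\lambda<1$, we have $\rho^u(\lambda)=3$.
\end{theorem}
\begin{IEEEproof}
For the lower bound, let the slots $1,\dots,k-1$ be sunny, let slot $k$ be sunny with probability $\varepsilon$, and append the classical pair. Put $I_1=\varepsilon$ and $I_2=\dots=I_k=0$. A scheme that processes slot $1$ obtains $\varepsilon$. A scheme that stores it has a whole unit with probability at most $\varepsilon$, so it also expects at most $\varepsilon$. Averaged over the weather, $\OPT$ equals $(1-\varepsilon)\varepsilon+\varepsilon(2-\varepsilon)$. Hence $\rho^u(\lambda)\ge3-2\varepsilon$ for every small $\varepsilon$.

For the upper bound, fix any weather pattern and any $e_0$. Issue \emph{ticket} $i$ in the first slot $t_i\ge1$ with $J(n(t_i))\ge i$, for $1\le i\le K=J(N)$. For a set $A$ of tickets, consider assigning some of them to distinct slots, sunny or dark, with ticket $i$ going to a slot $\tau\ge t_i$. Let $f(A)$ be the expectation of the largest total VoI of such an assignment. The optimal value of a weighted bipartite assignment is a monotone submodular function of the set of available vertices on one side~\cite{shapley}, so $f$ is monotone and submodular. Define
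\[
p_i=\tfrac12\big[f(\{1,\dots,i\})-f(\{1,\dots,i-1\})\big]\ge0 .
\]
This price is known in slot $t_i$. Submodularity gives $f(A)\ge2\sum_{i\in A}p_i$ for every $A$.

The \emph{ticket scheme} acts as follows. Let $q_\tau$ be the lowest price of an issued, unspent ticket in slot $\tau$, or $\infty$ if there is none. If $I_\tau\ge q_\tau$, the node spends that ticket and processes the data. Otherwise it stores or sleeps. Each processed slot costs at most one unit compared with always storing and sleeping. At the start of a dark slot the battery level is thus at least the number of issued, unspent tickets, so the scheme is feasible.

Let $A$ be the set of tickets that are never spent. The scheme obtains VoI $\sum_{i\notin A}p_i+\sum_\tau(I_\tau-q_\tau)^+$. Let $I'$ be an independent copy of the sequence $I$. Since $q_\tau$ depends only on earlier values, replacing $I_\tau$ by $I'_\tau$ in this expression does not change its expectation. We have $q_\tau\le p_i$ whenever $i\in A$ and $\tau\ge t_i$. Using the best assignment of $A$ under $I'$, we get
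\[
\E\Big[\sum_\tau(I'_\tau-q_\tau)^+\,\Big|\,I\Big]\ge f(A)-\sum_{i\in A}p_i\ge\sum_{i\in A}p_i .
\]
The ticket scheme therefore expects at least $\sum_ip_i=f(\{1,\dots,K\})/2$.

By~(\ref{eq:feasible}), the $i$-th dark slot processed by any schedule is no earlier than $t_i$. Hence
\[
\OPT\le\sum_n\E X_n+f(\{1,\dots,K\}).
\]
Now process every sunny slot with probability $1/3$, and run the ticket scheme with probability $2/3$. This gives $\ALG\ge\OPT/3$.
\end{IEEEproof}

The upper bound applies to every random weather process that is independent of the VoI, including Markov weather. The lower bound holds even if the node knows the law of the weather and only one slot is uncertain.

\section{Related Work}\label{sec:related}
\textbf{Lossy storage.} The energy model and the comparison with a clairvoyant schedule come from Zhang~\cite{zhang}. Tutuncuoglu and Yener~\cite{ty} found a double-threshold structure for power control with storage losses, where power is divisible and utility is concave. Biason and Zorzi~\cite{bz} studied imperfect batteries under random energy arrivals. Vaze~\cite{vaze} gave competitive ratios for the transmission completion time of a harvesting node. To our knowledge, the prophet ratio for indivisible actions with a lossy battery has not been determined before.

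\textbf{Prophet inequalities.} The ratio $2$ for a single choice is due to Krengel, Sucheston and Garling~\cite{ks}. Kleinberg and Weinberg~\cite{kw} extended it to matroids, which already covers the case $\lambda=1$ of Theorem~\ref{thm:upper}. For one knapsack with arbitrary sizes, D\"utting et al.~\cite{dfkl} obtained the ratio $5$. Jiang, Ma and Zhang~\cite{jmz} obtained $3+e^{-2}$ and showed it to be tight against a linear programming relaxation. Our constraints have two sizes and a growing capacity, and our constant is tight against the clairvoyant optimum itself. Oliveira, Singh and Singla~\cite{oss} obtained the ratio $2$ for divisible goods with diminishing returns. Replenished inventory appears in the stationary prophet inequality~\cite{kssw} and in trading prophets~\cite{trading,atp}. In those models supply arrives in whole units, so the problem of a partly charged unit does not arise.

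\textbf{Proof techniques.} Splitting a reward into a price and a surplus is standard~\cite{kw,fgl}, and the recursion~(\ref{eq:prices}) adapts that of Rusmevichientong, Sumida and Topaloglu~\cite{rst}. Summing an online value function along a clairvoyant path, as in Lemma~\ref{lem:gain}, is an idea from information relaxation duality~\cite{bss}. The steps specific to this paper are the reduction that keeps the staircase $J$ exact (Theorem~\ref{thm:reduction}) and the treatment of its nonconcavity (Lemmas~\ref{lem:cover}, \ref{lem:smooth} and~\ref{lem:potential}).

\section{Conclusion}\label{sec:conclusion}
A charging loss increases the advantage of knowing future data, in addition to wasting energy. With known weather, the worst-case ratio jumps from $2$ to $9/4$ as soon as $\lambda<1$, and stays there down to $\lambda=1/2$. With unknown weather it is $3$ for every $0<\lambda<1$.

We do not know whether $\rho(\lambda)=9/4$ for $1/3\le\lambda<1/2$, or whether $2+e^{-\gamma}/2$ is the supremum over all efficiencies. Our analysis also does not cover finite battery capacity, time-varying efficiency or correlated VoI.

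\end{document}
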